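\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NOP}{\texttt{NOP}}
\newcommand{\Meta}{\mathtt{Meta}_B(M)}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Metareasoning Without a Linear Programming Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that pays for its planning time has to decide when to think and when
to act. Lin, Kolobov, Kamar and Horvitz showed that, in a Markov decision
process (MDP), these decisions can be optimized in time polynomial in the
running time of the agent's planner. Their proof leaves its hardest step to a
polynomial-time linear programming algorithm. We give a self-contained proof of
the full theorem in which a half-page lemma takes the place of that algorithm.
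The agent holds odds on thinking versus acting in each state, and we repeatedly
change the odds in one state by a fixed factor. Cramer's rule shows that such a
change has a small relative effect on how often every action is used, and a
logarithmic potential then bounds the number of changes. We also give a short
proof that metareasoning is $P$-complete for every optimal polynomial-time
planner.
\end{abstract}

\section{Introduction}

An online planner gives better advice the longer it runs, but the world does not
wait for it. Consider an underwater vehicle crossing a strait. While it refines
its route, it drains its battery and drifts with the current. If it sets off at
once, it may commit to a poor route. The \emph{metareasoning problem} asks how
to interleave thinking and acting so that their total expected cost is as small
as possible.

\citet{lin15} formalized this problem for a stochastic shortest path (SSP) MDP
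$M$ and a solver $B$. Their main result, Theorem~2 of their paper, is that it
can be solved in time polynomial in the time $B$ takes on $M$. They tabulate the
problem as a larger MDP, check that it is again an SSP MDP, and invoke the
polynomial solvability of SSP MDPs by linear programming. The last step takes
one sentence, but it rests on the optimality theory of SSP MDPs, on their linear
programming formulation, and on an algorithm such as the ellipsoid method or an
interior point method.

That step is where the difficulty lies. Suppose that $M$ has one action besides
idling, and that $B$ always recommends it. Then the metareasoning problem is $M$
itself. An argument that treats $B$ as a black box must therefore solve, exactly
and in polynomial time, every two-action discounted MDP whose discount factor is
written in binary.

We prove the theorem directly, with a procedure that only evaluates policies and
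multiplies one action weight at a time by a fixed number. The simplification is
in the argument as a whole: the original proof is shorter on the page if its
citations are taken as free, whereas ours needs only linear algebra and basic
facts about finite Markov chains. It uses no ellipsoids, projections, Newton
steps or central path. It needs no search for a feasible starting point and no
analysis of rounding errors. Costs may have either sign, thinking may move the
agent at random, and the solver's intermediate policies may be arbitrary.

\section{Related Work}

Decision-theoretic control of computation was developed by \citet{horvitz87} and
\citet{russell91}, and \citet{conitzer03} proved hardness results for several
other formulations. The model we study and its polynomial bound are due to
\citet{lin15}. We know of no later proof of that bound.

The theory of SSP MDPs is due to \citet{bertsekas91}, and \citet{guillot17} give
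a polyhedral treatment. Our Lemmas~\ref{lem:proper} and~\ref{lem:opt} adapt
standard arguments from this theory and from the theory of end components
\citep{dealfaro97}. Polynomial bounds for exact solutions have traditionally
come from linear programming \citep{khachiyan79,karmarkar84,littman95} or from
specialized interior point methods \citep{ye05}, while policy iteration can take
exponential time \citep{fearnley10}. The recursive price search recently
introduced by OpenAI gives strongly polynomial algorithms for linear programs
and games (see the account by \citet{comin26}), with a much longer analysis.

Our procedure borrows from several sources. The logarithmic barrier, and the
scheme of either lowering it or certifying near-optimality and then scaling up
the objective, come from interior point methods \citep{karmarkar84,gonzaga91}.
Barriers on state-action frequencies appear in online learning
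\citep{guan13,lee20}. \citet{agarwal21} analyze gradient steps on action weights
with a barrier on the action probabilities, but their bounds are polynomial in
the effective horizon, which can be exponential here. Our
Equation~\eqref{eq:diff} is a case of the performance difference identity
\citep{kakade02}, and~\eqref{eq:stable} is an entrywise perturbation bound in
the spirit of \citet{ocinneide93}. What we add is the observation that, together,
these two facts let a fixed change to a single weight replace the Newton step.

\section{Preliminaries}\label{sec:prelim}

Let $M=\langle S,A,T,C,s_0,s_g\rangle$ be a finite MDP with transition
probabilities $T$, costs $C$, start state $s_0$, and a goal $s_g$ at which the
process ends. The data are rational, and $|M|$ is their total length in binary.
A policy is \emph{Markovian} if its choices depend only on the current state,
and \emph{pure} if it is also deterministic. It is \emph{proper} if it reaches
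the goal almost surely from every state. Its cost is the limit inferior of the
expected cost of its first $k$ steps. We call $M$ an \emph{SSP MDP} if it has a
proper policy and every policy has cost $+\infty$ from each state from which it
misses the goal with positive probability. One action, \NOP, is designated for
thinking.

The following notation applies to any finite MDP with a goal. There are $n$
non-goal states and $m\ge n$ \emph{moves}, a move being a non-goal state
together with an action available there. Move $j$ has origin $o(j)$, cost $c_j$,
and a row vector $p_j$ of transition probabilities to the non-goal states. Put
$d_j=e_{o(j)}-p_j$, where $e_i$ is the $i$th unit row vector. The \emph{slack} of
$j$ with respect to a column vector $V\in\mathbb R^n$ is $c_j-d_jV$. Set $V=0$ at
the goal. For any policy, with successive states $i_0,i_1,\dots$, telescoping
gives
\begin{equation}\label{eq:tele}
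E[\text{cost of the first $k$ steps}]
 =V(i_0)-E[V(i_k)]+E[\text{slack of the first $k$ steps}].
\end{equation}

We describe a Markovian policy by weights $w_j\ge0$: in each state, a move is
drawn with probability proportional to its weight. Suppose that $w$ is proper.
Its transition matrix $P$ on the non-goal states satisfies $P^k\to0$, so $I-P$
is invertible. Its value function $V^w$ is the unique solution of
\begin{equation}\label{eq:eval}
\sum_{j:\,o(j)=i}w_j\,(c_j-d_jV^w)=0\qquad\text{for every non-goal state } i.
\end{equation}
Start one agent in each non-goal state, and let the \emph{flux} $x_j$ be the
expected total number of times they make move $j$. Each of these states has one
more departure than arrivals. Writing $\one$ for the row of ones and $J(w)$ for
the agents' total expected cost, we thus have
\begin{equation}\label{eq:flux}
\sum_j x_jd_j=\one,\qquad J(w)=\one V^w=c\cdot x .
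\end{equation}
Let $L$ be the matrix whose $i$th row is $\sum_{j:\,o(j)=i}w_jd_j$. It is $I-P$
with its rows scaled by positive numbers, so it is invertible. Within a state,
flux is proportional to weight, say $x_j=w_jz_{o(j)}$, and then \eqref{eq:flux}
reads $zL=\one$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
x_j=\frac{w_j\det L^{o(j)}}{\det L},
\qquad\text{where $L^i$ is $L$ with row $i$ replaced by $\one$.}
\end{equation}

Finally, let $D\ge\max_j|c_j|$ be a common denominator of the data, and put
$R=(2mD)^{n+2}$. If $w\in\{0,1\}^m$, then $DL$ and $DL^i$ are integer matrices
whose rows have $\ell_1$-norm at most $2mD$, so their determinants have absolute
value at most $(2mD)^n$. Hence
\begin{equation}\label{eq:size}
\begin{gathered}
\text{for proper $w\in\{0,1\}^m$, each $x_j$ and $J(w)$ is a ratio}\\
\text{of two integers of absolute value at most $R$.}
\end{gathered}
\end{equation}
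The only algorithmic fact we import for the main theorem is that nonsingular
rational linear systems can be solved exactly in polynomial time
\citep{edmonds67}.

\section{Formalization and Elementary Analysis of Metareasoning}

We use the model of \citet{lin15}, which makes these assumptions about the
solver:
\begin{itemize}
\item $B$ is a deterministic Turing machine. On input $M$ it passes through
configurations $\chi_0,\dots,\chi_\tau$ and then remains halted in $\chi_\tau$.
\item In configuration $\chi$, it recommends an action $f(s,\chi)$ for each
state $s$, and $f$ is computable in polynomial time. The final recommendation
$f(\cdot,\chi_\tau)$ is a proper policy. It need not be optimal.
\item Each \NOP{} advances $B$ by one instruction. Other actions leave $B$
paused.
\end{itemize}

\begin{definition}[\citealp{lin15}]
The metareasoning problem $\Meta$ is the MDP with states $(s,t)$, where $s\in S$
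and the \emph{clock} $t$ lies in $\{0,\dots,\tau\}$. The actions available at
$(s,t)$ are \NOP{} and $f(s,\chi_t)$. Each has the same cost and the same effect
on $s$ as in $M$. \NOP{} sets the clock to $\min(t+1,\tau)$, and other actions
leave it unchanged. The start state is $(s_0,0)$, and the goal is reached when
$s=s_g$.
\end{definition}

From now on, the notation of Section~\ref{sec:prelim} refers to $\Meta$, so
$m\le2|S|(\tau+1)$. Every state has a path to the goal: think until $B$ halts,
then follow its advice. Consequently, \emph{every policy with positive weights
is proper}. Our first lemma lets us turn such a policy into a pure one.

\begin{lemma}\label{lem:proper}
If all moves of a pure policy $\pi$ have slack at most $0$ with respect to some
$V$, then $\pi$ is proper and $V^\pi\le V$.
\end{lemma}

\begin{proof}
By \eqref{eq:tele}, the expected $k$-step costs of $\pi$ are bounded above. If
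$\pi$ were improper, it would have a recurrent class of non-goal states. The
clock never decreases, so it is constant on this class. There, $\pi$ is
therefore a policy of $M$ that never reaches the goal and has cost bounded
above, contrary to the SSP condition. So $\pi$ is proper, and letting
$k\to\infty$ in \eqref{eq:tele} gives $V^\pi\le V$.
\end{proof}

For a proper $w$, a \emph{greedy} policy $\pi$ chooses in each state a move of
least slack with respect to $V^w$. By \eqref{eq:eval}, these slacks are at most
$0$, so $\pi$ is proper and $V^\pi\le V^w$. Thus proper pure policies exist, and
if $J^*$ is the least value of $J$ among them, then
\begin{equation}\label{eq:greedy}
J^*\le J(\pi)\le J(w).
\end{equation}
The next lemma shows that attaining $J^*$ is all we need to do.

\begin{lemma}\label{lem:opt}
A proper pure policy $\pi^*$ with $J(\pi^*)=J^*$ is optimal from every state,
among all policies, including randomized and history-dependent ones.
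\end{lemma}

\begin{proof}
Take slacks with respect to $V=V^{\pi^*}$. A greedy policy $\pi$ has
$V^\pi\le V$, and minimality of $J^*$ forces $V^\pi=V$. By \eqref{eq:eval}, the
least slack in every state is therefore $0$. Now \eqref{eq:tele} shows that a
policy that reaches the goal almost surely from $i_0$ costs at least $V(i_0)$.

On almost every unending run, the moves made infinitely often can lead only to
states visited infinitely often. One of these moves has positive slack.
Otherwise, choosing one of them in each such state and following $\pi^*$
elsewhere would give an improper pure policy with zero slacks, contradicting
Lemma~\ref{lem:proper}. By \eqref{eq:tele}, a policy that misses the goal with
positive probability thus has infinite cost.
\end{proof}

We now come to the step that replaces linear programming. We evaluate the
current policy after giving each move a bonus $1/x_j$, which favors rarely used
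moves. The result either shows that the policy is nearly optimal or points to a
weight worth raising. Let $\delta=1/(4m)$.

\begin{lemma}\label{lem:step}
Let $w$ be positive, with flux $x$, and let $h\in\mathbb R^m$. Let $U$ be the
value function of $w$ under the costs $g_j=h_j-1/x_j$.
\begin{enumerate}
\item[(a)] If $d_jU\le h_j$ for all $j$, then $h\cdot x\le h\cdot x^*+m$ for the
flux $x^*$ of any proper pure policy.
\item[(b)] If $d_jU>h_j$, then multiplying $w_j$ by $1+\delta$ lowers
$F=h\cdot x-\sum_k\ln x_k$ by at least $1/(16m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:flux},
$h\cdot x-m=g\cdot x=\one U=\sum_jx_j^*\,d_jU\le h\cdot x^*$.

(b) Let $x'$ be the new flux. The weight $w_j$ occurs only in row $o(j)$ of $L$,
and not at all in $L^{o(j)}$. So in the formula \eqref{eq:cramer} for any $x_k$,
the numerator and denominator are both affine in $w_j$. Neither vanishes for any
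$w_j>0$, since positive weights give a proper policy with positive flux. An
affine function with no positive root has no two coefficients of opposite sign,
so scaling its argument by $1+\delta$ scales its value by a factor in
$[1,1+\delta]$. Hence
\begin{equation}\label{eq:stable}
\frac1{1+\delta}\le\frac{x'_k}{x_k}\le1+\delta\qquad\text{for every move }k.
\end{equation}

Let $r_k=g_k-d_kU$, so that $r_j<-1/x_j$ by hypothesis. By \eqref{eq:flux},
$g\cdot(x'-x)=r\cdot(x'-x)$. By \eqref{eq:eval}, $r$ is orthogonal to every
vector that is proportional to $w$ within each state. One such vector is $x$.
Another is $x'$ with its $j$th entry divided by $1+\delta$. Therefore
\begin{equation}\label{eq:diff}
g\cdot(x'-x)=\frac{\delta}{1+\delta}\,x'_j\,r_j
 <-\frac{\delta}{(1+\delta)^2}<-\frac\delta2 .
\end{equation}
Put $u_k=x'_k/x_k-1$. By \eqref{eq:stable}, $|u_k|\le\delta\le1/4$, so
$u_k-\ln(1+u_k)\le u_k^2\le\delta^2$. The change in $F$ is
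\[
g\cdot(x'-x)+\sum_k\bigl(u_k-\ln(1+u_k)\bigr)
 \le-\frac\delta2+m\delta^2=-\frac1{16m}.\qedhere
\]
\end{proof}

We can now prove the main theorem. As in the original, the time of executing $B$
on $M$ is understood to cover reading $M$.

\begin{theorem}\label{thm:poly}
Let $M$ be an SSP MDP and $B$ a deterministic solver that runs for $\tau$ steps
on $M$. An optimal policy for $\Meta$ and its exact cost can be computed in time
polynomial in $\tau+|M|$, that is, polynomial in the time of executing $B$ on
$M$.
\end{theorem}

\begin{proof}
Run $B$ and tabulate the moves of $\Meta$. Set every weight to $1$, set $K=1/R$,
and repeat the following.
\begin{enumerate}
\item With $h_j=Kc_j+1/R$, compute $x$ and $U$ as in Lemma~\ref{lem:step}.
\item If some move $j$ has $d_jU>h_j$, multiply one such $w_j$ by $1+\delta$.
\item If there is no such move, double $K$ when $K\le2mR^2$. When $K>2mR^2$,
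stop and output a greedy policy for $w$ under the true costs $c$.
\end{enumerate}

Let $x^*$ be the flux of a pure policy attaining $J^*$. By \eqref{eq:size},
$x_j^*\le R$. Whenever step~3 applies, Lemma~\ref{lem:step}(a) therefore gives
\begin{equation}\label{eq:gap}
K\,(J(w)-J^*)=h\cdot(x-x^*)+\sum_j\frac{x_j^*-x_j}{R}\le2m .
\end{equation}
Together with \eqref{eq:greedy}, this shows that the output $\pi$ satisfies
$0\le J(\pi)-J^*<1/R^2$. Both $J(\pi)$ and $J^*$ are fractions with denominators
at most $R$, so they are equal. By Lemma~\ref{lem:opt}, $\pi$ is optimal.

To count the iterations, consider
\[
\Phi=K\,(J(w)-J^*)+\sum_j\Bigl(\frac{x_j}R-\ln\frac{x_j}R\Bigr).
\]
It is nonnegative, by \eqref{eq:greedy} and because $y>\ln y$. Initially
$1/m\le x_j\le R$ and $J(w)-J^*\le2R$, so $\Phi=O(m\log R)$. There are
$O(\log R)$ doublings, and by \eqref{eq:gap} each raises $\Phi$ by at most $2m$.
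For fixed $K$, the functions $\Phi$ and $F$ differ by a constant, so each weight
change lowers $\Phi$ by at least $1/(16m)$. The procedure thus stops after
$O(m^2\log R)$ iterations, which is polynomial in $\tau+|M|$.

Every weight is a power of $1+1/(4m)$ whose exponent is at most the number of
iterations, so it has polynomially many bits, as does $K$. Computing $x$, $U$,
$V^w$ and $V^\pi$ therefore means solving linear systems of polynomial size,
which takes polynomial time.
\end{proof}

\citet{lin15} also prove $P$-completeness, for a solver built specially for
their reduction. A shorter argument works for ordinary solvers.

\begin{theorem}\label{thm:pcomp}
Fix any polynomial-time solver $B$ that returns an optimal proper policy for
every SSP MDP. Deciding whether the optimal cost of $\Meta$ is below a given
rational number is $P$-complete under logspace reductions, and hence under $NC$
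reductions. (The proof is in the appendix.)
\end{theorem}

Two features of the proof of Theorem~\ref{thm:poly} deserve comment. First, it
is short because it updates weights rather than fluxes. An interior point method
has to find a positive solution of the flux equations, project each step so that
they remain true, and round its iterates to keep them short. Here every positive
weight vector yields a solution, and each iterate is recorded exactly by $m$
small integer exponents.

Second, properness of the solver's final policy, which the original proof also
assumes, served only to give every state a path to the goal. Without it, one can
first apply the usual pruning: repeatedly delete the states that have no such
path, along with the moves that may enter them. A policy that reaches the goal
almost surely uses nothing that is deleted. On what remains, our proof finds the
cheapest such policy, and if the start state is deleted there is none.

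\section{Conclusion and Future Work}

We have proved the polynomial bound on optimal metareasoning from Cramer's rule
and one potential function. The procedure was chosen for the simplicity of its
analysis, and we do not claim that it is faster than linear programming. Like
the original, it begins by running the planner to completion, so the practical
objections raised by \citet{lin15} still apply. It would be interesting to know
whether the same reweighting rule gives useful guarantees when the planner's
future recommendations can only be predicted.

\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:pcomp}}

Solvers of the required kind exist. Indeed, the procedure in the proof of
Theorem~\ref{thm:poly} applies to $M$ itself, regarded as having a constant
clock, because the analysis never uses the number of actions per state. For
hardness, we adapt the reduction of \citet{papadimitriou87}, making a wrong
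outcome so expensive that the cost of thinking cannot affect the answer.

\begin{proof}
Membership in $P$ follows from Theorem~\ref{thm:poly}. We reduce from evaluating
a circuit of two-input AND and OR gates on given inputs, which is $P$-complete
under logspace reductions \citep{goldschlager77}.

Given a circuit with $k$ nodes, let the states of $M$ be the nodes and a goal,
and start at the output node. \NOP{} stays in place and costs $1$. There are two
other actions. At an OR gate, they lead to its first and second argument,
respectively. At an AND gate, both lead to a uniformly random argument. At an
input, both lead to the goal. They cost $4^k$ at a false input and $0$ everywhere
else. This MDP can be written in logarithmic space. It is an SSP MDP, since
never choosing \NOP{} is proper and every unending run pays for infinitely many
\NOP{}s.

The running time $\tau$ of $B$ on $M$ is bounded by a fixed polynomial in $k$.
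After padding small circuits with unused inputs, we may thus assume $\tau<2^k$.

If the circuit is true, $M$ has a policy of cost $0$, which stays on true nodes.
In $\Meta$, thinking $\tau$ times at the start and then following the optimal
policy returned by $B$ costs $\tau<2^k$.

If the circuit is false, note that every action other than \NOP{} at a false
gate leads to a false node with probability at least $1/2$. Any policy that
reaches the goal almost surely therefore passes through a false input with
probability at least $2^{-k}$, and costs at least $2^{-k}4^k=2^k$. All other
policies have infinite cost.

Hence the optimal cost of $\Meta$ is below $2^k$ exactly when the circuit is
true.
\end{proof}

\end{document}
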